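# The price of non-U-shaped learning in memory states

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning from positive data; U-shaped learning; Bounded memory; State complexity

## Abstract

A learner makes a *U-shape* when it gives up a correct conjecture and later returns to it. Case and Kötzing found a class of languages that is learnable with three memory states, but that no computable learner with a bounded number of states learns without U-shapes. We ask how much memory it takes to avoid U-shapes when memory is the only limitation.

We show that the answer is exponential. Every class learnable with $n$ states is learnable with $2^{O(n)}$ states by a learner, in general not computable, that never announces the same language twice on any input. Conversely, for each $m\geq1$, some class has a computable learner with $2m+1$ states, while each of its non-U-shaped learners has at least $2^m$ states. For finite classes of decidable languages, the upper bound holds with computable learners.

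We also show that memoryless learners with finitely many feedback queries per datum need no U-shapes once computability is dropped. Hence, in both settings, the inability of additional memory to replace U-shapes is due to computability.

## 1. Introduction

Section 1.1 states our question and reviews earlier work. Section 1.2 describes the methods, and Section 1.3 lists the results.

### 1.1. U-shaped learning and memory

In Gold's model [8], a learner reads an enumeration of a language and has to converge to a grammar for it. With unlimited memory, U-shapes can always be avoided [2]. The same holds for iterative learners, which remember only their last conjecture [7].

Carlucci, Case, Jain and Stephan [4] introduced two stricter models. A *Bounded Memory State* (BMS) learner knows the current datum and one of $n$ states. A *Memoryless Feedback* (MLF) learner knows the current datum and may ask whether certain data have occurred before. Neither has access to its own previous conjecture.

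For one or two states, U-shapes are unnecessary [4]. In contrast, Case and Kötzing [5] proved the following for computable learners.

- Some class is learnable with three states, but not without U-shapes for any bound on the number of states (Theorem 3.3 of [5]).
- Some class is learnable with one feedback query per datum, but not without U-shapes by any memoryless learner making finitely many queries per datum (Theorem 4.2 of [5]).

Both proofs diagonalize against the *program* of a non-U-shaped learner. They do not tell whether this learner has no room for the information it needs or is merely unable to compute it. We therefore ask:

> If a class is learnable with $n$ states, how many states does a learner of unlimited computational power need to learn it without U-shapes?

It is not evident that the answer is finite. The class may contain infinitely many languages, so the learner cannot store a datum, or even record which conjectures it has made.

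The distinction between computational and *topological* obstacles, the latter being those that persist for noncomputable learners, is classical [8,11]. Case and Kötzing [6] applied it to separations among vacillatory, monotone, iterative and feedback criteria.

The closest positive results we know of concern BMS learners that use finitely many states on each text for a target language, with no common bound. These learners can be made non-U-shaped [5, Corollary 3.6], and Kötzing and Seidel [10, Theorem 3.2] showed that they can be made decisive on the class learned. Those results go through iterative learning and keep entire conjectures in the state, so they give no bound in terms of $n$. Recent work on language generation [9] considers other memory limits, such as windows, buffers and the last guess.

### 1.2. Techniques

A conjecture does not fit into a finite memory, but the *transition on which it can be read off again* does. Our learner simulates a given learner and withholds its conjectures until they are safe. In the meantime it remembers a pair of states, and uses this pair to recover the withheld conjecture from a later datum.

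If only finitely many elements of the target permit such a recovery, we wait until all of them could already have occurred. If infinitely many do, we collect a certificate of $O(n)$ bits. The certificate for a correct conjecture is never refuted, and the certificate for a wrong one eventually is.

We use several known ideas. Inserting data where a learner does not notice them, and pumping cycles of states, appear in [5,7,10]. Passing to idempotent powers is standard in automata theory. Section 4 uses locking sequences [3] and tell-tales [1].

### 1.3. Results

Let $\pi(n)$ be the least number such that every class learnable with $n$ states is learnable without U-shapes with $\pi(n)$ states, where learners need not be computable. Our main results, Theorems 3.5 and 3.7, give

$$2^{\lfloor (n-1)/2\rfloor}\ \le\ \pi(n)\ \le\ 2^{14n+O(\log n)}. \tag{1}$$

Thus, in the worst case, avoiding U-shapes turns $k$ bits of memory into $\Theta(2^k)$ bits. The same bounds hold for strongly non-U-shaped, class-decisive, strongly class-decisive and decisive learning.

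By Theorem 3.3 of [5], the upper bound cannot hold for computable learners in general. It does hold for them on finite classes of decidable languages, whatever the size of the class (Corollary 3.6). The classes in our lower bound have computable non-U-shaped learners with a bounded number of states. So U-shapes can save exponentially much memory even where computable learners can avoid them.

For memoryless learning, Theorem 4.1 shows that noncomputable learners with finitely many feedback queries per datum need no U-shapes. Unlike the number of states, the number of queries needed for this admits no bound (Remark 4.2).

## 2. Mathematical preliminaries

A *language* is a computably enumerable subset of $\mathbb N$. A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ that contains every element of $L$; the symbol $\#$ is a pause. For a sequence $T$, we write $\mathrm{content}(T)$ for the set of numbers in it and $T[t]$ for $T(0)\cdots T(t-1)$. A *word* is a finite sequence of numbers, $L^*$ is the set of words over $L$, and $\varepsilon$ is the empty word.

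### 2.1. Learners and restrictions

A learner makes an initial output and then one output for each item of its input. An output is an index of a language or the symbol ?, which means "no change".

The learner *speaks* on an item if its output on that item is not ?. It *announces* $K$ when it outputs an index for $K$. Its *conjecture* is the language announced last, or $\bot$ if there is none. It *learns* $L$ if, on every text for $L$, the most recently output index converges to an index for $L$.

A learner for a class $\mathcal L$ is *non-U-shaped* if, on texts for any $L\in\mathcal L$, it announces no other language after announcing $L$. It is *strongly non-U-shaped* if, on these texts, it outputs no other index after an index for $L$.

We call a learner *non-repeating* if there is no input on which it announces the same language twice. Such a learner is strongly non-U-shaped on all languages it learns. It never returns to an abandoned conjecture, so it also has all the decisiveness properties considered in [5].

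A learner *with $n$ states* has a state set $Q$ of size $n$, an initial state and an initial output. On item $x$ in state $q$, it moves to $\delta(q,x)$ and outputs $\lambda(q,x)$.

An *MLF learner* assigns to each item $x$ a finite set $A(x)\subseteq\mathbb N$ of queries. Its output on $x$ depends only on $x$ and on which elements of $A(x)$ occurred strictly earlier.

**Learners are not assumed to be computable unless we say so.** We may therefore take them to be total and let them output languages instead of indices. Replacing each language by its least index restores syntactic convergence.

### 2.2. A normal form and the insertion of data

**Lemma 2.1.** *For every learner with $n$ states there is one with $n$ states that learns at least the same languages, neither moves nor speaks on $\#$, and satisfies, for all $q\in Q$, $x\in\mathbb N$ and $p=\delta(q,x)$,*

$$\delta(p,x)=p,\qquad \lambda(p,x)\in\{?,\lambda(q,x)\}. \tag{2}$$

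**Proof.** Let $h$ be given and let $k=n!$. The new learner starts with the state and conjecture that $h$ has after $\#^j$. If $h$ learns $\emptyset$, we choose $j$ so that this conjecture is $\emptyset$; otherwise $j=0$. The new learner ignores pauses. It processes $x$ as $h$ processes $x^{2k}$, and announces the last language, if any, that $h$ announces in this block.

The $k$-th power of any map $Q\to Q$ is idempotent. Hence the second half of the block started in $q$ runs from $p$ to $p$, and the block started in $p$ consists of two copies of this half. This gives (2).

On a text with infinitely many occurrences of numbers, the new learner simulates $h$ on a text for the same language. If there are finitely many such occurrences, but at least one, replace the final pauses by repetitions of the last number. By (2), this does not affect the final conjecture. The empty language is handled by the choice of $j$. □

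From here through the proof of Theorem 3.5, we fix a learner $h$ in this normal form and delete the pauses from all texts. Let $q(\sigma)$ and $c(\sigma)$ be the state and the conjecture of $h$ after $\sigma$. If $h$ learns $L$, then its conjecture ends up as $L$ on every finite or infinite sequence with content $L$.

**Definition 2.2.** Let $P=Q\times\{0,1\}$. For $x\in\mathbb N$, let $\rho(x)$ be the set of all $(p,v)\in P$ such that $\delta(p,x)=p$, and $v=1$ iff $\lambda(p,x)\neq{?}$. A set $C\subseteq P$ *covers* $x$ if it meets $\rho(x)$. It covers a set of numbers if it covers each of them.

Let $C(\varepsilon)=\emptyset$. If $C(\sigma)$ covers $x$, let $C(\sigma x)=C(\sigma)$. Otherwise, obtain $C(\sigma x)$ by adding to $C(\sigma)$ the pair in $\rho(x)$ with first component $q(\sigma x)$. This pair exists by (2).

Thus $C(\sigma)$ only grows as $\sigma$ is extended, and it covers every datum in $\sigma$. The next lemma says that every covered datum *could* have occurred.

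**Lemma 2.3 (Insertion Lemma).** *If $C(\sigma)$ covers a finite set $F$, then there is a word $\sigma'$ with content $\mathrm{content}(\sigma)\cup F$ such that $q(\sigma')=q(\sigma)$ and $c(\sigma')=c(\sigma)$.*

**Proof.** For $y\in F$, choose $(p,v)\in C(\sigma)\cap\rho(y)$, and let $\tau x$ be the prefix of $\sigma$ at which this pair was added. Insert $yx$ after $\tau x$. Both data leave the state $p$ fixed.

If $v=0$, then $h$ speaks on neither. If $v=1$, then by (2) the conjecture is $\lambda(p,x)$ both before and after the inserted block. So all these insertions can be made simultaneously without changing the final state or conjecture. □

## 3. Bounded memory states learning (BMS)

The main results of this section are the upper bound, Theorem 3.5, and the lower bound, Theorem 3.7. We begin with two lemmas that describe when the conjecture of $h$ can be trusted. The definitions apply to all languages, whether or not $h$ learns them.

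**Definition 3.1.** An *arc* is a pair $a=(p,p')$ of states. A number $x$ *carries* $a$ if $\delta(p,x)=p'$ and $\lambda(p,x)\ne{?}$. We then write $\ell_a(x)=\lambda(p,x)$.

The arc $a$ is *sound for $L$* if $\ell_a(x)=L$ for every $x\in L$ that carries $a$. Let $I(L)$ be the set of elements of $L$ that carry an arc sound for $L$. We call $L$ *thin* if $I(L)$ is finite, and *thick* otherwise.

For thick $L$, fix an arc $\kappa(L)$ that is sound for $L$ and carried by infinitely many elements of $L$. For thin $L$, let $\kappa(L)=\bot$. Let also $\kappa(\bot)=\bot$.

**Lemma 3.2.** *Suppose that $h$ learns the thin language $L$, that $\sigma\in L^*$, and that $C(\sigma)$ covers $I(L)$. Then $c(\sigma)=L$.*

**Proof.** By the Insertion Lemma, we may assume $I(L)\subseteq\mathrm{content}(\sigma)$. Let $\tau$ enumerate $L\setminus I(L)$, so that $\sigma\tau$ has content $L$. It suffices to show that $h$ does not speak on $\tau$ after $\sigma$. Suppose that it does. We find an element of $I(L)$ in $\tau$, which is a contradiction.

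*Case 1: There is a last announcement.* Write $\sigma\tau=\alpha x\beta$, where this announcement is made on the displayed $x$, which lies in $\tau$. Let $p=q(\alpha)$ and $p'=q(\alpha x)$.

Suppose $\lambda(p',x)={?}$. For every $y\in L$ carrying $(p,p')$, the sequence $\alpha yx\beta$ has content $L$ and last announcement $\lambda(p,y)$. So $(p,p')$ is sound for $L$, and $x$ carries it.

Otherwise $x$ carries $(p',p')$. For every $y\in L$ carrying $(p',p')$, the sequence $\alpha xy\beta$ has content $L$ and last announcement $\lambda(p',y)$. So $(p',p')$ is sound for $L$. Either way, $x\in I(L)$.

*Case 2: Otherwise.* Some arc $(p,p')$ is used for infinitely many announcements on $\tau$. Hence some $\eta\in L^*$ leads from $p'$ to $p$. Given $y\in L$ carrying this arc, insert $y\eta$ at each visit of the run to $p$. The result has content $L$, and $\lambda(p,y)$ is announced infinitely often on it. Thus $\lambda(p,y)=L$. The arc is therefore sound, and elements of $\tau$ carry it. □

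**Definition 3.3.** A word $\sigma$ is *$L$-full* if $\sigma\in L^*$ and $C(\sigma)$ covers $L$.

The *mark* of $\sigma$ is $\mu(\sigma)=(q(\sigma),v)\in P$. Here $v=1$ iff we can write $\sigma=\sigma'\tau$ such that $q(\sigma')=q(\sigma)$ and $h$ speaks while reading $\tau$.

A mark is *reliable for $L$* if every $L$-full word $\sigma$ with this mark has $c(\sigma)=L$.

**Lemma 3.4.** *If $h$ learns $L$ and $T$ is an infinite sequence with content $L$, then $\mu(T[t])$ is reliable for $L$ for all sufficiently large $t$.*

**Proof.** Suppose first that $h$ speaks only finitely often on $T$, and that it does not speak after $T[t]$. Let $\sigma$ be $L$-full with $q(\sigma)=q(T[t])$. Insert $\mathrm{content}(T[t])$ into $\sigma$ by Lemma 2.3, and append $T(t)T(t+1)\cdots$. The result has content $L$ and final conjecture $c(\sigma)$. Hence $c(\sigma)=L$.

Now suppose that $h$ speaks infinitely often on $T$. For large $t$, we have $\mu(T[t])=(p,1)$ for a state $p$ that is visited infinitely often. A word $\sigma\in L^*$ with this mark has a suffix $\tau$ that leads from $p$ to $p$ and on which $c(\sigma)$ is announced. Insert $\tau$ into $T$ at each visit to $p$. Then $c(\sigma)$ is announced infinitely often on a text for $L$, so $c(\sigma)=L$. □

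**Theorem 3.5.** *For every learner $h$ with $n$ states, there is a non-repeating learner $g$ with at most*

$$2n(n^2+1)^3\,2^{14n} \tag{3}$$

*states that learns every language learned by $h$.*

**Proof.** We assume that $h$ is in normal form. For each arc $a$, we let numbers act on $P$ by $(p,v)\cdot_a x=(\delta(p,x),v')$, where

$$v'=\begin{cases} v,&\text{if }\lambda(p,x)={?};\\ 1,&\text{else if }\kappa(\lambda(p,x))=a;\\ 0,&\text{otherwise.}\end{cases}$$

Let $s_a(\sigma)=(q(\sigma),v)$, where $v=1$ iff $\kappa(c(\sigma))=a$. Then $s_a(\sigma x)=s_a(\sigma)\cdot_a x$. For thick $L$, let

$$R(L)=\{s_{\kappa(L)}(\sigma)\mid \sigma\text{ is $L$-full}\}.$$

Extensions of $L$-full words by elements of $L$ are $L$-full, so

$$R(L)\cdot_{\kappa(L)}x\subseteq R(L)\quad\text{for all }x\in L. \tag{4}$$

*The memory of $g$.* After reading $\sigma$, the learner $g$ stores the following.

- The values $q(\sigma)$ and $\kappa(c(\sigma))$.
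- The set of states that $h$ has visited, and the value of this set just before $h$ last spoke (initially $\emptyset$). Together with $q(\sigma)$, the latter determines $\mu(\sigma)$.
- The set $C=C(\sigma)$, its value $C_{\rm old}$ before its last change, and its value $C_{\rm ann}$ at the last announcement of $g$. All three are initially empty.
- The set $U$ of the marks of those prefixes $\sigma'$ with $C(\sigma')=C$ at which $g$ made an announcement.
- A *pointer*, which is an arc or $\bot$, initially $\bot$.
- At most one *trial*, initially none. A trial is a triple $(a,R,B)$ with $a$ an arc and $B\subseteq R\subseteq P$. It is either *open* or *closed*.

These are six subsets of $P$, two subsets of $Q$, one state, three values that are an arc or $\bot$, and one bit. This gives the bound (3).

*The moves of $g$.* Pauses are ignored. Let $x$ be the next datum, and let $\sigma$ be the word read so far, including $x$. First $g$ updates the first two items as well as $C$ and $C_{\rm old}$. If $C$ has changed, it empties $U$. Then it performs three steps.

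**Step 1.** If $h$ speaks on $x$, the *candidate* is the language it announces. Otherwise, if the pointer is an arc $b$ carried by $x$, the candidate is $\ell_b(x)$. Otherwise there is no candidate, and this step does nothing.

If there is a candidate $K$, set the pointer to $\bot$. If $K$ is thin, continue as follows.

- If some $z\in I(K)$ is not covered by $C$, set the pointer to an arc that is sound for $K$ and carried by such a $z$.
- If $C$ covers $I(K)$ and $C_{\rm ann}$ does not, announce $K$.

**Step 2.** Suppose that there is a trial $(a,R,B)$. Discard it if $C$ has just changed or if $R\cdot_a x\not\subseteq R$. Otherwise replace $B$ by $B\cup\{s\in R\mid s\cdot_a x\in B\}$.

**Step 3.** This step is executed iff there is no closed trial, $a=\kappa(c(\sigma))$ is an arc carried by $x$, and $K=\ell_a(x)$ satisfies $\kappa(K)=a$.

Unless there is already a trial of the form $(a,R(K),B)$, start the open trial $(a,R(K),R(K)\cap(Q\times\{1\}))$, replacing any other trial. Then announce $K$ and close the trial, provided that all of the following hold.

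(i) $B=R(K)$ and $s_a(\sigma)\in R(K)$.

(ii) $C$ covers $K$, and $C_{\rm old}$ does not.

(iii) $\mu(\sigma)$ is reliable for $K$, and no mark in $U$ is.

After any announcement, $g$ sets $C_{\rm ann}=C$ and adds $\mu(\sigma)$ to $U$.

Before reading any input, $g$ performs Step 1 with the initial conjecture $K$ of $h$, if there is one, as candidate. If $I(K)=\emptyset$, then $g$ announces $K$ as its initial output. In all other cases, its initial output is ?.

While the conjecture of $h$ is thick, the pointer is $\bot$ and Step 1 announces nothing. At all other times Step 3 is not executed. So $g$ makes at most one announcement per datum.

**Claim 1.** *$g$ is non-repeating.*

*Proof of Claim 1.* A thin language $K$ can be announced only initially or in Step 1. Afterwards $C_{\rm ann}$ covers $I(K)$ forever, which prevents a second announcement.

A thick language $K$ can be announced only in Step 3. As $C$ only grows, (ii) holds for at most one value of $C$ in a given run. After $K$ is announced, $U$ contains a mark reliable for $K$ as long as $C$ keeps that value. So (iii) prevents a second announcement. □ (for Claim 1)

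For the rest of the proof, let $h$ learn $L$, and let $T$ be a text for $L$ with its pauses deleted. *Time $t$* refers to the prefix $T[t]$.

**Claim 2.** *If $L$ is thin, then $g$ announces $L$ on $T$ and announces nothing afterwards.*

*Proof of Claim 2.* Let $t_0$ be least such that $C(T[t_0])$ covers $I(L)$. By Lemma 3.2, the conjecture of $h$ is $L$ from time $t_0$ on. In particular, Step 3 is not executed from then on.

Let $t_1\le t_0$ be the time of the last announcement of $h$ up to time $t_0$. The candidate at time $t_1$ is $L$, and so is every later announcement of $h$. By induction, from $t_1$ on every candidate is $L$, and the pointer is $\bot$ or sound for $L$.

If a candidate occurs at a time in $[t_1,t_0)$, the pointer is set to an arc carried by an uncovered element of $L$. This element has not occurred yet. So another candidate occurs, at the latest when this element arrives. Hence there is a first time $t_2\ge t_0$ with a candidate.

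If $t_0=0$, then $g$ announces $L$ initially. Otherwise, at time $t_2$, the set $C_{\rm ann}$ is a value that $C$ had before $t_0$. It does not cover $I(L)$, so $g$ announces $L$. All later candidates are $L$, so by Claim 1 nothing more is announced. □ (for Claim 2)

From now on, suppose that $L$ is thick. Then $T$ is infinite.

**Claim 3.** *If $g$ announces $L$ on $T$, then it announces nothing afterwards.*

*Proof of Claim 3.* By (ii), $C$ covers $L$ at that time, so $C$ never changes again. Thus $C_{\rm ann}=C$ forever, and Step 1 announces nothing. By (4), the closed trial is never discarded, so Step 3 is never executed again. □ (for Claim 3)

**Claim 4.** *If a trial is closed on $T$ and never discarded, then the language announced on closing it is $L$.*

*Proof of Claim 4.* Let the trial be $(a,R,B)$, closed at time $t$. Let $X=\{x\in L\mid R\cdot_a x\subseteq R\}$. By induction on the updates in Step 2, every element of $B$ is taken into $Q\times\{1\}$ by some word over $X$.

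At time $t$ we have $B=R$ and $s_a(T[t])\in R$. As the trial is never discarded, $T(t),T(t+1),\ldots$ all lie in $X$. We can therefore successively choose words $u_t,u_{t+1},\ldots\in X^*$ such that, on

$$T[t]\;u_t\;T(t)\;u_{t+1}\;T(t+1)\cdots,$$

the value of $s_a$ stays in $R$ from time $t$ on and lies in $Q\times\{1\}$ after each $u_i$.

This sequence is a text for $L$, and infinitely many of its prefixes $\sigma$ have $\kappa(c(\sigma))=a$. Since $h$ learns $L$, we get $\kappa(L)=a$. So $a$ is sound for $L$, and the announced language $\ell_a(T(t-1))$ is $L$. □ (for Claim 4)

**Claim 5.** *$g$ announces $L$ on $T$.*

*Proof of Claim 5.* Suppose not, and let $a=\kappa(L)$. By Lemma 3.4, there is a time from which on the conjecture of $h$ is $L$, the set $C$ has its final value, and the current mark is reliable for $L$. We consider only later times.

The final value of $C$ covers $L$. The set $C_{\rm old}$ does not, since the last change of $C$ was caused by an uncovered element of $L$. So (ii) holds for $L$.

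Whenever Step 3 is executed, it has $K=L$. By our supposition, no further trial is closed. By Claim 4, there is eventually no closed trial. Infinitely many elements of $L$ carry $a$, so Step 3 is executed infinitely often. Using (4), from some time on there is an open trial $(a,R(L),B)$ that is never discarded or replaced. Choose $t$ such that its set $B$ no longer changes after time $t$.

We show that $B=R(L)$. The set $R(L)\setminus B$ is contained in $Q\times\{0\}$. By (4) and Step 2, each of $T(t),T(t+1),\ldots$ maps it into itself. Suppose that it contains $s_a(\sigma)$ for an $L$-full word $\sigma$. Insert $\mathrm{content}(T[t])$ into $\sigma$ by Lemma 2.3, and append $T(t)T(t+1)\cdots$. On this text for $L$, all sufficiently long prefixes $\sigma'$ have $\kappa(c(\sigma'))\ne a$. This is impossible, as $h$ learns $L$.

Hence $B=R(L)$. The prefixes of $T$ under consideration are $L$-full, so (i) holds from time $t$ on.

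Finally, suppose that a mark in $U$ is reliable for $L$. It was recorded at an $L$-full prefix $\sigma$ at which $g$ made an announcement. By reliability, $c(\sigma)=L$. So this announcement came from Step 3 with the arc $\kappa(L)$, and it was $L$, contrary to our supposition. Hence (iii) holds as well.

The next execution of Step 3 therefore announces $L$, a contradiction. □ (for Claim 5)

Claims 2–5 show that $g$ learns $L$. □

For finite classes of decidable languages, the noncomputable choices in this proof can be removed without adding states.

**Corollary 3.6.** *Let $\mathcal L$ be a finite class of decidable languages that is learnable with $n$ states. Then $\mathcal L$ has a total computable non-repeating learner whose number of states is at most (3).*

**Proof.** Take $g$ from Theorem 3.5 and replace all announcements of languages outside $\mathcal L$ by ?. The result is still non-repeating and still learns $\mathcal L$. Each number now has one of finitely many *tables*, which give the next state and the output for each state.

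The Boolean algebra generated by $\mathcal L$ has finitely many atoms, all decidable. On each atom, reassign the tables computably so that each table occurs exactly as often as before, that is, the same finite number of times or infinitely often.

The resulting learner is computable. It behaves on $x$ as $g$ does on $\theta(x)$, for some permutation $\theta$ of $\mathbb N$ that maps each atom onto itself. Hence it is non-repeating. For each $L\in\mathcal L$, the permutation $\theta$ maps texts for $L$ to texts for $L$, so the new learner learns $L$. □

We turn to the lower bound.

**Theorem 3.7.** *For every $m\ge1$ there is a class $\mathcal L_m$ of infinite decidable languages with the following properties.*

1. *$\mathcal L_m$ has a total computable learner with $2m+1$ states.*
2. *$\mathcal L_m$ has a total computable strongly non-U-shaped learner with $m2^m+1$ states.*
3. *Every non-U-shaped learner for $\mathcal L_m$, computable or not, has at least $2^m$ states.*

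**Proof.** Let $M=\{1,\dots,m\}$. We define names and data by simultaneous induction. They are finite objects, which we code effectively and injectively as numbers.

A *name of the first kind* is a triple $\alpha=(r,J,E)$, where $r\in M$, $J\subseteq M$, and $E$ is a finite set of $y$-data in which every datum of row $r$ has its column in $J$. It gives rise to data $d_\alpha$ and $w_{\alpha,t}$ for $t\in\mathbb N$, and to the language

$$L_\alpha=E\cup\{d_\alpha\}\cup\{w_{\alpha,t}\mid t\in\mathbb N\}.$$

A *name of the second kind* is a tuple $\beta=(\alpha,i,F,v)$. Here $\alpha=(r,J,E)$ is a name of the first kind, $i\in M\setminus J$ and $v\in\{0,1\}$. The set $F$ is finite and consists of data $w_{\alpha,t}$ and of $y$-data of rows other than $r$. The name gives rise to the *$y$-data* $y_{\beta,t}$ for $t\in\mathbb N$, which have *row* $r$ and *column* $i$, and to the language

$$L_\beta=F\cup\{d_\alpha\}\cup\{y_{\beta,t}\mid t\in\mathbb N\}.$$

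The induction starts with $E=\emptyset$. Different names give different languages. Let $\mathcal L_m$ consist of all these languages. An index for each can be computed from its name.

For (1), use the initial state $0$ and states $k_r,e_i$ for $r,i\in M$. The transitions are as follows, where $\alpha=(r,J,E)$. In all other cases the learner keeps its state and outputs ?.

| State | Datum | Announcement | New state |
|---|---|---|---|
| $0$ | $d_\alpha$ | $L_\alpha$ | $k_r$ |
| $k_r$ | $y_{\beta,t}$ of row $r$ and column $i$ | $L_\beta$ | $e_i$ |
| $e_i$ | $w_{\alpha,t}$ with $i\in J$ | $L_\alpha$ | $e_i$ |

On a text for $L_\alpha$, the learner enters $k_r$ with the correct conjecture. If it leaves $k_r$, it enters some $e_i$ with $i\in J$, where the data $w_{\alpha,t}$ restore the correct conjecture. On a text for $L_\beta$, it enters $k_r$ and later moves to $e_i$, announcing $L_\beta$. As $i\notin J$, it never speaks again.

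For (2), use the initial state $0$ and the states $(r,J)$. On $d_\alpha$ in state $0$, announce $L_\alpha$ and move permanently to $(r,J)$. There, announce $L_\beta$ on each $y_{\beta,t}$ whose row is $r$ and whose column is outside $J$. On $L_\alpha$, this learner speaks only once. On $L_\beta$, it first announces $L_\alpha$ and then outputs only a fixed index for $L_\beta$.

For (3), suppose that $f$ is a non-U-shaped learner for $\mathcal L_m$ with fewer than $2^m$ states.

**Claim 1.** *There is an $r\in M$ with the following property. For every finite set $Y$ of $y$-data of row $r$, there are words $u,u'$ of $y$-data that lead $f$ to the same state, such that the data of row $r$ in $u$ are exactly $Y$, while $u'$ contains no datum of row $r$.*

*Proof of Claim 1.* Otherwise choose a counterexample $Y_r$ for each $r$. For $S\subseteq M$, let $u_S$ list $\bigcup_{r\in S}Y_r$. There are $S\ne S'$ such that $u_S$ and $u_{S'}$ lead to the same state. Without loss of generality, there is an $r\in S\setminus S'$. Then $u_S$ and $u_{S'}$ contradict the choice of $Y_r$. □ (for Claim 1)

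Fix such an $r$. List the subsets of $M$ as $J_1,\dots,J_{2^m}$ in order of nondecreasing size, so that $J_j\setminus J_l\ne\emptyset$ whenever $l<j$.

By induction on $j$, we define a state $p_j$ and, for each $i\in M\setminus J_j$, a word $\tau_{j,i}$ of $y$-data of row $r$ and column $i$. Started in $p_j$, the learner $f$ will announce a language of the second kind on $\tau_{j,i}$.

Let $Y$ consist of all data in the words $\tau_{l,i}$ with $l<j$ and $i\in J_j\setminus J_l$. Take $u_j,u'_j$ for $Y$ from Claim 1. Then $\alpha_j=(r,J_j,\mathrm{content}(u_j))$ is a name. As $f$ learns $L_{\alpha_j}$, there is a word

$$z_j=d_{\alpha_j}\,w_{\alpha_j,0}\cdots w_{\alpha_j,t}$$

such that the conjecture of $f$ after $u_jz_j$ is $L_{\alpha_j}$. Let $p_j$ be the state after $u_jz_j$. It is also the state after $u'_jz_j$.

For $i\in M\setminus J_j$, consider the name

$$\beta=(\alpha_j,\ i,\ \mathrm{content}(u'_jz_j)\setminus\{d_{\alpha_j}\},\ v).$$

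Choose $v$ so that $L_\beta$ is not the conjecture of $f$ after $u'_jz_j$. The sequence $u'_jz_j\,y_{\beta,0}\,y_{\beta,1}\cdots$ is a text for $L_\beta$. Hence $f$, started in $p_j$, announces $L_\beta$ on some word $y_{\beta,0}\cdots y_{\beta,t'}$. Let $\tau_{j,i}$ be this word. This completes the induction.

There are $l<j$ with $p_l=p_j$. Choose $i\in J_j\setminus J_l$. All data in $u_jz_j\tau_{l,i}$ belong to $L_{\alpha_j}$, so this word extends to a text for $L_{\alpha_j}$. After $u_jz_j$, the conjecture of $f$ is correct. On $\tau_{l,i}$, it then announces a language of the second kind. This contradicts the assumption that $f$ is non-U-shaped. □

Theorems 3.5 and 3.7 together prove (1).

## 4. Memoryless feedback learning (MLF)

The main result of this section shows that the separation in Theorem 4.2 of [5] also depends on computability. A remark afterwards treats bounded numbers of queries.

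**Theorem 4.1.** *Every class that has an MLF learner has a strongly non-U-shaped MLF learner.*

**Proof.** Let $h$ learn $\mathcal L$. We may assume that $h$ speaks only on first occurrences of numbers. To see this, let $x_1,x_2,\ldots$ be the numbers of a text in order of first occurrence, and simulate the original learner on $\#x_1x_1x_2x_2\cdots$. The initial pause is absorbed into the initial output, and each block $x_ix_i$ is processed in one step. This needs only the additional query $x$ on datum $x$. If the sequence is finite, repeating its last item forever would not change the conjecture, so the final conjecture is correct.

It now suffices to consider *lists*, that is, words without repetitions. A list over $L$ is *locking* for $L$ if every list over $L$ that extends it, including itself, has conjecture $L$.

Every list over $L\in\mathcal L$ extends to a locking one [3]. For finite $L$, append the missing elements. For infinite $L$, if there were no locking extension, we could alternately extend to a wrong conjecture and append the least missing element, obtaining a text on which $h$ fails.

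Let $O(x)$ be the finite set of languages that $h$ can announce on $x$. For finite $L\in\mathcal L$, let $N(L)=\{x\in L\mid L\in O(x)\}$. Then

$$\text{every list over $L$ that contains all of $N(L)$ has conjecture $L$.} \tag{5}$$

Indeed, the conjecture is $L$ after the missing elements are appended, and $h$ cannot announce $L$ on any of them.

Choose a function $\omega$ with $\omega(x)\ge x$ such that, for all $y\le x$, the set $A(y)$ and all finite members of $O(y)$ are contained in $[0,\omega(x)]$.

Call $L\in\mathcal L$ *mute* if $h$ speaks on no list over $L$. A mute language equals the initial conjecture of $h$, so there is at most one. For every other $L\in\mathcal L$, fix a locking list $\sigma_L$ on which $h$ speaks. If $L$ is finite and is not the initial conjecture, let $\sigma_L$ list $N(L)$, which is possible by (5). If $L$ is finite and is the initial conjecture, let $\sigma_L$ list all of $L$. Put

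$$D(L)=\mathrm{content}(\sigma_L),\qquad b(L)=\omega(\omega(\max D(L))).$$

For finite $L$ we have $N(L)\subseteq D(L)$. Each number lies in $D(L)$ for only finitely many finite $L$.

**Claim 1.** *Let $K,L\in\mathcal L$, with $K$ not mute and $L$ finite. If $D(K)\cup N(L)\subseteq S\subseteq L$ and $S\cap[0,b(K)]\subseteq K$, then $K=L$.*

*Proof of Claim 1.* Let $d=\max D(K)$. List $L$ by giving first its elements above $\omega(d)$, then $\sigma_K$, and then the rest. The first part does not affect the queries made on $\sigma_K$, so $h$ still speaks there. Hence the last announcement, which is $L$, is made on a datum at most $\omega(d)$.

It follows that $L\subseteq[0,b(K)]$, and so $S\subseteq K$. A list of $S$ beginning with $\sigma_K$ has conjecture $K$ by locking and conjecture $L$ by (5). □ (for Claim 1)

Let $L_1,L_2,\ldots$ be the distinct infinite languages in $\mathcal L$ that are not mute. Choose $k_1<k_2<\cdots$ with $k_j\ge b(L_j)$ such that the sets $G_j=L_j\cap[0,k_j]$ satisfy

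$$i<j\ \text{ and }\ G_j\subseteq L_i\quad\Longrightarrow\quad L_j\subseteq L_i. \tag{6}$$

Note that $D(L_j)\subseteq G_j$.

We define the learner $g$. It initially announces the mute language if there is one, and outputs ? otherwise. It speaks only on new data. Let $x$ be new, and let $S$ be the set of data seen so far, including $x$.

- A finite $K\in\mathcal L$ that is not mute is *eligible* if $x\in D(K)\subseteq S$ and $S\cap[0,b(K)]\subseteq K$.
- $L_j$ is *eligible* if $k_j<x$, $G_j\subseteq S$ and $S\cap[0,x]\subseteq L_j$.

The learner announces an eligible finite language if there is one. Otherwise it announces the eligible $L_j$ with least $j$, if any. It always uses least indices. Only finitely many languages can be eligible on $x$, and a finite set of queries depending only on $x$ decides which are. So $g$ is an MLF learner.

Consider a text for $L\in\mathcal L$.

*Case 1: $L$ is mute.* No set $D(K)$ is contained in $L$, since $h$ speaks on $\sigma_K$. So $g$ keeps its correct initial conjecture.

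*Case 2: $L$ is finite and not mute.* The language $L$ first becomes eligible when the last element of $D(L)$ arrives. From then on, by Claim 1, no other language is eligible.

*Case 3: $L=L_j$.* The language $L_j$ is eligible exactly on those new data $x$ that arrive after all of $G_j$. There are infinitely many such $x$, and all exceed $k_j$. We show that $g$ announces $L_j$ on each of them.

Suppose that a finite $K$ is eligible on $x$. Then $b(K)\ge x>k_j$, so $G_j\subseteq K$. Also $D(K)\subseteq L_j$. Thus $\sigma_{L_j}$, followed by the remaining elements of $D(K)$, is a list over both languages. Its conjecture is $L_j$ by locking and $K$ by (5), a contradiction.

Suppose that $L_i$ with $i<j$ is eligible on $x$. Then $G_j\subseteq L_i$, so (6) gives $D(L_i)\subseteq L_j\subseteq L_i$. On an enumeration of $L_j$ beginning with $\sigma_{L_i}$, the learner $h$ converges to $L_i$, again a contradiction.

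In each case, $g$ outputs the least index for $L$ and no other index afterwards. □

There is no analogue of the bound (3) for queries. This follows from the counting idea in the proof of Theorem 4.6 of [5], which works without the recursion theorem on the class below.

**Remark 4.2.** *There is a class with a computable MLF learner making one query per item such that none of its non-U-shaped MLF learners, computable or not, makes a bounded number of queries per item.*

**Proof.** Take distinct, effectively coded data $a_j$ and $w_{D,t}$, for $j,t\in\mathbb N$ and finite $D\subseteq\mathbb N$. The class consists of all singletons $\{a_j\}$ and all languages

$$L_D=\{a_j\mid j\in D\}\cup\{w_{D,t}\mid t\in\mathbb N\}.$$

It is learned by announcing $\{a_j\}$ on the first occurrence of $a_j$, and $L_D$ on each $w_{D,t}$.

Let $f$ learn this class with at most $n$ queries per item. Take $N$ indices $j$ such that $\{a_j\}$ is not the initial conjecture of $f$. For each of them, $f$ announces $\{a_j\}$ while reading $a_ja_j$.

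Call a set $D$ of $n+2$ of these indices *bad* if $L_D$ is the initial conjecture, or if some $a_j$ with $j\in D$ queries an element of $L_D\setminus\{a_j\}$. At most $1+nN\binom{N-2}{n}$ sets are bad. For large $N$, this is less than $\binom N{n+2}$. Fix a set $D$ that is not bad.

On a text for $L_D$, the learner announces $L_D$ on some item $z$. Let $Y$ be the set of queries answered positively at that time. Choose $j\in D$ with $a_j\notin Y\cup\{z\}$. Now present the elements of $Y$, then $z$, then $a_ja_j$. The learner announces $L_D$ and then $\{a_j\}$, although the input extends to a text for $L_D$. So $f$ makes a U-shape. □

## 5. Known results and open problems

Table 1 compares our results with those for computable learners.

**Table 1.** Can additional memory remove U-shapes?

| Given learner | Desired learner | Computable learners | Arbitrary learners |
|---|---|---|---|
| $n$ states | Non-U-shaped, boundedly many states | No for $n\ge3$ [5, Theorem 3.3] | Yes, with $2^{\Theta(n)}$ states (Theorems 3.5, 3.7) |
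| $n$ states | Strongly non-U-shaped, boundedly many states | No for $n\ge2$ [5, Theorem 3.10] | Yes, with $2^{\Theta(n)}$ states (Theorems 3.5, 3.7) |
| Finitely many queries | Non-U-shaped, finitely many queries | No [5, Theorem 4.2] | Yes (Theorem 4.1) |
| One query | Non-U-shaped, boundedly many queries | No [5, Theorem 4.6] | No (Remark 4.2) |

Three questions remain open.

1. What is the constant in the exponent of $\pi(n)$? We have shown only that it lies between $1/2$ and $14$.
2. The classes in Theorem 3.7 are infinite. Can the bound in Corollary 3.6 be made polynomial for finite classes?
3. Which oracles suffice to remove U-shapes from all computable learners with boundedly many states, while keeping the number of states bounded?
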